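# Exact Source Conditions and Learning Rates for Szegö Kernels and Parametric Elliptic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning rates for kernel methods are usually derived from a source condition that is assumed. We compute this condition for the Szegö kernel and the solution operator of an affine parametric elliptic PDE with Lipschitz coefficients and a positive right-hand side. First, the weighted ellipticity condition known to place the operator in the Szegö space is also necessary, up to the case of equality. Second, in an explicit range that includes every misspecified kernel, the source exponent is the threshold of one inequality involving the Jacobi function $\operatorname{dn}$. This gives matching upper and lower learning exponents for each individual equation, with finitely or infinitely many parameters. For coefficients decaying like $p^{-\theta}$, the best exponent among fixed Szegö kernels with power-law parameters is exactly $\theta-1$. Kernels that vary logarithmically with the sample size reach every exponent below $\theta-\frac12$.

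**Keywords.** operator learning, Szegö kernel, source conditions, misspecified kernel ridge regression, parametric elliptic PDEs, lower bounds

**AMS subject classifications.** 68Q32, 46E22, 35J25, 41A25

## 1 Introduction

The solution of a diffusion equation with coefficient $\phi_0+\sum_{p=1}^Px_p\phi_p$ depends analytically on $x\in[-1,1]^P$, and surrogate models are designed to exploit this. Alberti, Holzleitner, Rosasco and Santacesaria [3] use kernel ridge regression with the Szegö kernel $\prod_p(1-c_px_px_p')^{-1}$. They show that the solution operator belongs to the associated reproducing kernel Hilbert space (RKHS) if, for some $\delta>0$,
$$\sum_{p}c_p^{-1/2}|\phi_p|\le\phi_0-\delta. \tag{1.1}$$
They deduce the error bound $C\exp(-\frac12N^{1/q})$ for $N$ exact samples and any $q>2P$.

Condition (1.1) is only known to be sufficient, and cross-validation in [3] selects parameters outside the range certified there. The bound also degenerates as $P$ grows. This leads to three questions:

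- Does the solution operator really leave the RKHS when (1.1) fails?
- What is the exact smoothness of a given solution operator relative to a given Szegö kernel?
- At what rate is this particular operator learned, especially when there are infinitely many parameters?

Our first contribution is a converse to (1.1). If the right-hand side is positive, membership in the RKHS forces (1.1) with $\delta=0$. The proof shows that the solution cannot be continued analytically to real parameters at which the coefficient changes sign.

Our second contribution is the exact source exponent. On the scale where $0$ means $L^2$ and $1$ means the RKHS, it is the supremum $\tau_*$ of all $\tau$ such that
$$\sum_p\frac{|\phi_p|}{\operatorname{dn}\big(\tfrac{\tau}{2}K'(c_p),\sqrt{1-c_p^2}\,\big)}\le\phi_0 .$$
This holds whenever $\tau_*$ is below an explicit number $\bar\tau>1$. In that case the spectral tail of the operator follows the corresponding power law at every scale.

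Our third contribution is a set of exact learning exponents. For the regularization used in [3], the error is $\exp(-(\frac{\tau_*}{2}+o(1))N^{1/q})$. For $P=\infty$ and $c_p\asymp p^{-2\alpha}$, the interpolant has error $N^{-\alpha\tau_*+o(1)}$, and no other combination of the sampled kernel sections has a better exponent. We then show that fixing the kernel in advance can cost half a power of $N$.

After a discussion of earlier work, Section 2 fixes the setting and Section 3 describes the kernel spaces. Section 4 computes the source exponent. The learning rates are stated in Section 5 and proved in Section 6. Section 7 applies them to the test problem of [3], and the appendix proves the one-dimensional estimates.

### 1.1 Related work

**Analytic operators and parametric PDEs.** Holomorphy of the solution map on polydiscs of ellipticity is due to Cohen, DeVore and Schwab [6]. Bachmayr, Cohen and Migliorati [4] proved the weighted $\ell^2$ bound that gives RKHS membership under (1.1), also for $P=\infty$. They showed on a special example that their summability exponents are sharp. The link to power-series kernels appears in [10, 3]. Optimal worst-case rates over classes of holomorphic functions are established in [2]. To our knowledge, no converse valid for each given equation was available.

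**Learning curves.** Noiseless kernel ridge regression is minimax optimal under source conditions [14]. Two-sided learning curves are known when the decay of the target's coefficients is assumed [13], and inverse theorems are known for Sobolev kernels [18]. In [16], source and capacity exponents are derived from the covariance of high-dimensional inputs. Here the exponent is derived from the PDE. Our upper bounds use the operator arguments of [7, 14, 3]. We also use the known fact that many weak features act as an implicit ridge [5]. Good performance of product weights not prescribed by the theory was observed for a different kernel in [12].

**Spectral theory of diffusion operators.** Stieltjes representations in the coefficient are classical [9], and one is used in [3, Appendix C] to exclude the Gaussian RKHS. The range of a continuous coefficient lies in the spectrum of the Laplace-preconditioned operator [15, 8]. We need the stronger statement that it lies in the support of the spectral measure of one specific vector.

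**Hilbert scales of analytic functions.** Describing such scales by level domains of a condenser goes back to Zakharyuta [19]; see also [11]. Section 3 adapts this idea, with constants that survive infinite products.

## 2 Setting

### 2.1 Parametric PDEs

Let $1\le P\le\infty$. We give $\mathcal X=[-1,1]^P$ the product topology and the uniform probability measure $\mu$. Let $\Omega\subset\mathbb R^d$ be a bounded domain and $V=H_0^1(\Omega)$. For $x\in\mathcal X$, let $F_*(x)\in V$ be the weak solution $y$ of
$$-\nabla\cdot\big(a(x,s)\nabla y(s)\big)=f(s),\qquad a(x,s)=\phi_0(s)+\sum_{p=1}^Px_p\phi_p(s).$$
The following assumption is in force throughout.

**Assumption 2.1.** Each $\phi_p$ is real and Lipschitz on $\overline\Omega$. The series $\sum_{p\ge1}|\phi_p|$ converges uniformly and is at most $\phi_0-a_{\min}$, where $a_{\min}>0$. The function $f\in L^2(\Omega)$ is positive almost everywhere. The output space $\mathcal Y$ is a real separable Hilbert space with continuous inclusions $V\subset\mathcal Y\subset L^2(\Omega)$.

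For complex $a\in L^\infty(\Omega)$ with $\operatorname{Re}a\ge\delta>0$, the Lax–Milgram theorem gives a solution of norm at most $C/\delta$. It depends holomorphically on $a$ and is Lipschitz in $a$ on this set. In particular, $F_*$ is continuous. Spaces are complexified when needed.

### 2.2 Operator learning

Let $c_p\in(0,1)$ with $\sum_pc_p<\infty$, and set
$$k(x,x')=\prod_{p=1}^P\frac1{1-c_px_px_p'}.$$
The $\mathcal Y$-valued RKHS $\mathcal H$ of $k\,\mathbb I_{\mathcal Y}$ consists of the series $F=\sum_\nu y_\nu x^\nu$ with $\|F\|_{\mathcal H}^2=\sum_\nu c^{-\nu}\|y_\nu\|_{\mathcal Y}^2<\infty$. Multi-indices are finitely supported, and operators on scalar functions act componentwise. We write $\|\cdot\|$ for the norm of $L^2(\mathcal X,\mathcal Y)$, and $\langle F,g\rangle=\int Fg\,d\mu\in\mathcal Y$ for scalar $g$.

The inputs $X_1,\dots,X_N$ are independent with law $\mu$, and the data are $y_i=F_*(X_i)$. Let
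$$\mathcal S_N=\Big\{\frac1N\sum_{i=1}^Nk(\cdot,X_i)u_i:\ u\in\mathcal Y^N\Big\},\qquad \mathbf K=\Big(\frac1Nk(X_i,X_j)\Big)_{i,j}.$$
The estimator $\hat F_\lambda\in\mathcal S_N$ has coefficient vector $u=(\mathbf K+\lambda)^{-1}y$. This is kernel ridge regression for $\lambda>0$ and interpolation for $\lambda=0$. We put $\|u\|_N^2=\frac1N\sum_i\|u_i\|_{\mathcal Y}^2$ and use the same notation for functions evaluated at the sample.

## 3 Kernel spaces and level domains

### 3.1 Power spaces

Let $L_c$ be the integral operator with kernel $(1-cxx')^{-1}=\sum_lc^lx^lx'^l$ on $L^2([-1,1],dx/2)$. It is positive and injective, and it commutes with reflection. Let $\sigma_0\ge\sigma_1\ge\cdots$ be its eigenvalues and $(e_j)$ a real orthonormal eigenbasis of even or odd functions. Since the kernel is positive, we may take $e_0>0$. Then
$$\sigma_0\ge1,\qquad 0<\sigma_j\le\frac{c^j}{1-c},\qquad \frac{1-c}{1+c}\le e_0\le\frac{1+c}{1-c}. \tag{3.1}$$
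These bounds follow, in order, from testing with $1$, from truncating the kernel to rank $j$, and from the eigenvalue equation.

The integral operator $L$ of $k$ has eigenvalues $\sigma_\nu=\prod_p\sigma_{p,\nu_p}$ and eigenfunctions $e_\nu(x)=\prod_pe_{p,\nu_p}(x_p)$, where the index $p$ refers to $c=c_p$. By (3.1), $\prod_{p>M}e_{p,0}\to1$ uniformly as $M\to\infty$. Hence $(e_\nu)$ is an orthonormal basis also when $P=\infty$. Define
$$[\mathcal H]^\tau=\Big\{F:\ \|F\|_\tau^2=\sum_\nu\sigma_\nu^{-\tau}\|\langle F,e_\nu\rangle\|_{\mathcal Y}^2<\infty\Big\}.$$
Then $[\mathcal H]^0=L^2$, and $[\mathcal H]^1=\mathcal H$ by Mercer's theorem. The source condition $\psi(t)=t^\beta$ of [3, Assumption 6.2] corresponds to $\tau=1+2\beta$.

### 3.2 Level domains

Let $h_c$ be the continuous function on the Riemann sphere that equals $0$ on $[-1,1]$, equals $2$ on $\{x\in\mathbb R:|x|\ge1/c\}\cup\{\infty\}$, and is harmonic elsewhere. By uniqueness,
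$$h_c(-z)=h_c(\bar z)=h_c(z),\qquad h_c\big(1/(cz)\big)=2-h_c(z). \tag{3.2}$$
For $0\le\tau<2$, set
$$D_c(\tau)=\{h_c\le\tau\},\qquad R_c(\tau)=\frac1{\operatorname{dn}(\tau K'/2,\,c')}.$$
Here $c'=\sqrt{1-c^2}$ is the modulus of the Jacobi function, and $K'=K'(c)$ is the complete elliptic integral of the first kind with modulus $c'$. The function $R_c$ increases from $1$ to $1/c$ and has positive derivative on $(0,2)$. The next three lemmas are proved in Appendix A.

**Lemma 3.1 (Geometry).** *Let $0<\tau<2$.*

(i) *$D_c(\tau)$ is a closed Jordan domain, and $D_c(\tau)\cap\mathbb R=[-R_c(\tau),R_c(\tau)]$.*

(ii) *$|\operatorname{Re}z|\le R_c(\tau)$ on $D_c(\tau)$ if and only if $2R_c(\tau)^2\le1+c^{-2}$.*

(iii) *$R_c(1)=c^{-1/2}$ and $\frac13c^{-\tau/2}\le R_c(\tau)\le3c^{-\tau/2}$. For $|z|\ge1$ we have $h_c(z)\le\log(3|z|)/\log c^{-1/2}$.*

The eigenvalue equation extends each $e_j$ holomorphically to $\{h_c<2\}$.

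**Lemma 3.2 (Growth of eigenfunctions).** *Let $\bar c<1$, $0\le\tau<2$ and $\varepsilon>0$. There is $C$ such that*
$$|e_j(z)|\le C\sigma_j^{-\tau/2-\varepsilon}\qquad\text{for all }c\le\bar c,\ j\ge0,\ z\in D_c(\tau).$$

**Lemma 3.3 (From holomorphy to smoothness).** *Let $0<\tau<\tau_1<2$. There are a probability measure $\omega_c$ on $D_c(\tau_1)$ and a constant $B_c$ such that*
$$\|g\|_\tau^2\le B_c\int|g|^2\,d\omega_c$$
*for every $g$ holomorphic near $D_c(\tau_1)$. If $\tau<3/2$, one can take $B_c=1+O(c)$ as $c\to0$.*

We abbreviate $h_p,D_p,R_p$ for $c=c_p$. Let $F$ depend only on $x_1,\dots,x_M$ and be holomorphic near $D=\prod_{p\le M}D_p(\tau_1)$. Applying Lemma 3.3 to each component and in each variable gives
$$\|F\|_\tau^2\le\Big(\prod_{p=1}^PB_{c_p}\Big)\sup_D\|F\|_{\mathcal Y}^2. \tag{3.3}$$
The product is finite if $P<\infty$ or $\tau<3/2$.

## 4 Source conditions for parametric elliptic PDEs

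Consider the condition
$$\sum_{p=1}^PR_p(\tau)|\phi_p(s)|\le\phi_0(s)\qquad\text{for all }s\in\overline\Omega, \tag{4.1}$$
and define
$$\tau_*=\sup\{\tau\in[0,2):\text{(4.1) holds}\},\qquad \bar\tau=\sup\{\tau\in[0,2):2R_p(\tau)^2\le1+c_p^{-2}\text{ for all }p\}.$$
If $P=\infty$, we replace $\bar\tau$ by $\min\{\bar\tau,3/2\}$. We always have $\bar\tau>1$. Indeed, its defining inequality is strict at $\tau=1$, and by Lemma 3.1(iii) it holds at $\tau=3/2$ for all sufficiently small $c_p$.

**Theorem 4.1 (Exact source exponent).**

(i) *If $F_*\in[\mathcal H]^\tau$ with $0<\tau<2$, then (4.1) holds, and so $\tau\le\tau_*$.*

(ii) *If $0<\tau<\min\{\tau_*,\bar\tau\}$, then $F_*\in[\mathcal H]^\tau$.*

(iii) *If $0<\tau_*<\bar\tau$, then as $\lambda\to0$ both*
$$\max_{\sigma_\nu\le\lambda}\|\langle F_*,e_\nu\rangle\|_{\mathcal Y}\qquad\text{and}\qquad\Big(\sum_{\sigma_\nu\le\lambda}\|\langle F_*,e_\nu\rangle\|_{\mathcal Y}^2\Big)^{1/2}$$
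*equal $\lambda^{\tau_*/2+o(1)}$.*

The case $\tau=1$ of (i) is the converse to (1.1).

**Corollary 4.2 (Necessity of weighted ellipticity).** *If $F_*\in\mathcal H$, then $\sum_pc_p^{-1/2}|\phi_p|\le\phi_0$ on $\overline\Omega$.*

By (ii), $F_*\notin\mathcal H$ implies $\tau_*\le1<\bar\tau$. Thus the exponent is determined for every misspecified kernel. We do not decide membership at $\tau=\tau_*$ itself.

### 4.1 The spectral measure of the solution

Let $a,b\in L^\infty(\Omega)$ be real, with $\operatorname{ess\,inf}a>0$. Give $V$ the inner product $(u,v)_a=\int a\nabla u\cdot\nabla v$. Define $u_a\in V$ and a bounded self-adjoint operator $T$ by
$$(u_a,v)_a=\int fv,\qquad (Tu,v)_a=\int b\nabla u\cdot\nabla v .$$
Let $\mathfrak m_{a,b}$ be the spectral measure of $T$ at the vector $u_a$. Since $u_{a-tb}=(I-tT)^{-1}u_a$, for small $t$ we have
$$\int_\Omega f\,u_{a-tb}=\int_{\mathbb R}\frac{d\mathfrak m_{a,b}(\xi)}{1-t\xi}. \tag{4.2}$$

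**Proposition 4.3.** *If $a$ and $b$ are Lipschitz, then $\operatorname{supp}\mathfrak m_{a,b}$ contains the range of $b/a$ on $\overline\Omega$.*

*Proof.* Let $\psi=b/a$. Since supports are closed, it suffices to exclude that $\psi(s_0)\notin\operatorname{supp}\mathfrak m_{a,b}$ for some $s_0\in\Omega$. Subtracting a multiple of $a$ from $b$, we may assume that $\psi(s_0)=0$ and that the support misses $(-3\rho,3\rho)$ for some $\rho>0$.

The spectral theorem gives a solution of $(\xi-T)w(\xi)=u_a$ of the form
$$w(\xi)=\sum_{l\ge0}w_l\xi^l,\qquad\|w_l\|_V\le C(3\rho)^{-l}.$$
For real $|\xi|<3\rho$ this means
$$\int_\Omega a(\xi-\psi)\nabla w(\xi)\cdot\nabla v=\int_\Omega fv,\qquad v\in V. \tag{4.3}$$

*Step 1: the sign of $w(\xi)$.* Test (4.3) with $\chi_\varepsilon v$, where $\chi_\varepsilon=\min\{(\xi-\psi)_+/\varepsilon,1\}$. Almost everywhere,
$$|\xi-\psi|\,|\nabla\chi_\varepsilon|\le\operatorname{Lip}(\psi)\,\mathbf 1_{\{0<\xi-\psi<\varepsilon\}}.$$
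So the term containing $\nabla\chi_\varepsilon$ vanishes as $\varepsilon\to0$, and (4.3) remains true with both integrals restricted to $\{\psi<\xi\}$.

Now take $v=\min\{w(\xi),0\}$. The left side is nonnegative and the right side is nonpositive, so both vanish. Since $f>0$, we get $w(\xi)\ge0$ a.e. on $\{\psi<\xi\}$. The same argument on $\{\psi>\xi\}$, with $v=\max\{w(\xi),0\}$, gives $w(\xi)\le0$ a.e. there.

Let $U=\{s\in\Omega:|\psi(s)|<\rho\}$, a nonempty open set. For a.e. $s\in U$, the series $\sum_lw_l(s)\xi^l$ converges for $|\xi|\le2\rho$ and obeys these sign conditions at all rational $\xi$. It therefore vanishes at $\xi=\psi(s)$, with nonnegative derivative. That is, a.e. on $U$,
$$\sum_lw_l\psi^l=0,\qquad W:=\sum_ll\,w_l\psi^{l-1}\ge0 .$$
The first series converges in $H^1(U)$. Taking its gradient gives
$$Z:=\sum_l\psi^l\nabla w_l=-W\nabla\psi\quad\text{a.e. on }U. \tag{4.4}$$

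*Step 2: the equation at $\xi=\psi(s)$.* Put $w_{-1}=0$. Comparing powers of $\xi$ in (4.3) gives
$$\int a(\nabla w_{l-1}-\psi\nabla w_l)\cdot\nabla v=\delta_{l0}\int fv .$$
Test the $l$th equation with $\psi^lv$, where $v\in C_c^\infty(U)$, and sum over $l$. All series converge absolutely. The terms containing $\nabla v$ cancel, and
$$\sum_ll\psi^{l-1}(\nabla w_{l-1}-\psi\nabla w_l)=Z.$$
Hence $aZ\cdot\nabla\psi=f$ a.e. on $U$. By (4.4), $f=-aW|\nabla\psi|^2\le0$ a.e. on $U$, a contradiction. ∎

### 4.2 Singularities of averaged outputs

All our lower bounds come from the scalar output $G=\int_\Omega fF_*$. Fix a finite $M\le P$. Let $\mu'$ be the probability measure on the remaining variables $x'$ with density proportional to $\prod_{p>M}e_{p,0}$. Set
$$G_M(z)=\int G(z,x')\,d\mu'(x'),\qquad A_M(x,s)=\phi_0(s)+\sum_{p\le M}x_p\phi_p(s)-\sum_{p>M}|\phi_p(s)|.$$
If $M=P$, then $G_M=G$. The set
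$$E_M=\{x\in\mathbb R^M:A_M(x,\cdot)>0\text{ on }\overline\Omega\}$$
is open and convex and contains $[-1,1]^M$. The function $G_M$ is holomorphic on $\{\operatorname{Re}z\in E_M\}$. Its coefficients $g_\nu$ in the $M$-variable eigenbasis satisfy
$$|g_\nu|\le C\|\langle F_*,e_{(\nu,0)}\rangle\|_{\mathcal Y},\qquad\nu\in\mathbb N^M. \tag{4.5}$$

**Lemma 4.4.** *Let $x\in E_M$ and $v\in\mathbb R^M$, and write $G_M(x+tv)=\sum_m\gamma_mt^m$. For every $s\in\overline\Omega$,*
$$\lim_{m\to\infty,\ m\text{ even}}\gamma_m^{1/m}\ \ge\ \frac{|\sum_{p\le M}v_p\phi_p(s)|}{A_M(x,s)}.$$

*Proof.* Put $b=-\sum_{p\le M}v_p\phi_p$ and $\mathfrak m_{x'}=\mathfrak m_{a((x,x'),\cdot),b}$. These measures have uniformly bounded supports, and their moments are continuous in $x'$. So they are weakly continuous in $x'$.

By (4.2), $\gamma_m$ is the $m$th moment of the positive measure $\mathfrak m=\int\mathfrak m_{x'}\,d\mu'$. The limit therefore exists and equals $\max\{|\xi|:\xi\in\operatorname{supp}\mathfrak m\}$. Since $\mu'$ has full support, weak continuity gives $\operatorname{supp}\mathfrak m_{x'}\subset\operatorname{supp}\mathfrak m$ for every $x'$.

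Choose $x_p'=-\operatorname{sign}\phi_p(s)$ for $M<p\le M'$, and $x_p'=0$ for $p>M'$. The resulting coefficient is Lipschitz, so Proposition 4.3 applies. Letting $M'\to P$ shows that $b(s)/A_M(x,s)\in\operatorname{supp}\mathfrak m$. ∎

### 4.3 Proof of Theorem 4.1

For $\nu\in\mathbb N^M$, put $n_\nu=\frac12\log(\sigma_0/\sigma_\nu)\ge0$, where $\sigma_0$ is now the largest product eigenvalue. By (3.1) and Lemma 3.2, for all $\varepsilon>0$ and $0\le\tau<2$,
$$\sum_{\nu\in\mathbb N^M}e^{-\varepsilon n_\nu}<\infty,\qquad|e_\nu|\le C_{\tau,\varepsilon}\,e^{(\tau+\varepsilon)n_\nu}\ \text{ on }\prod_{p\le M}D_p(\tau). \tag{4.6}$$

*Proof of (i).* By (4.5) and (4.6), the series $\sum g_\nu e_\nu$ defines a holomorphic function on $\prod_{p\le M}\{h_p<\tau\}$. This domain contains the box $Q=\prod_{p\le M}(-R_p(\tau),R_p(\tau))$. By analytic continuation from the cube, the sum equals $G_M$ on $Q\cap E_M$.

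Suppose that (4.1) fails. Then $Q\not\subset E_M$ for some $M$, so there are $z\in Q\cap\partial E_M$ and $s$ with $A_M(z,s)=0$. Apply Lemma 4.4 with $x=(1-\eta)z$ and $v=z$. Its right side equals $1/\eta$, so the Taylor series has radius of convergence at most $\eta$. As $\eta\to0$, this contradicts holomorphy near $z$.

*Proof of (ii).* Choose $\tau<\tau_1<\tau_2<\min\{\tau_*,\bar\tau\}$. By strict monotonicity and Lemma 3.1(iii),
$$\vartheta=\sup_pR_p(\tau_1)/R_p(\tau_2)<1.$$
Let $z\in\prod_{p\le M}D_p(\tau_1)$. Lemma 3.1(ii) and (4.1) at $\tau_2$ give $\operatorname{Re}a((z,0),\cdot)\ge(1-\vartheta)\phi_0$. By (3.3), the functions $F_*(x_1,\dots,x_M,0,\dots)$ are bounded in $[\mathcal H]^\tau$, uniformly in $M$. They converge uniformly to $F_*$, so Fatou's lemma gives $F_*\in[\mathcal H]^\tau$.

*Proof of (iii).* The upper bound follows from (ii). For the lower bound we must rule out long gaps in the expansion of $G_M$.

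Let $\kappa$ be the supremum of all $\tau<2$ such that
$$\sum_{p\le M}R_p(\tau)|\phi_p|+\sum_{p>M}|\phi_p|\le\phi_0\quad\text{on }\overline\Omega. \tag{4.7}$$
As $M\to P$, $\kappa$ decreases to $\tau_*$. Fix $M$ so large that $\kappa<\bar\tau$. At $\tau=\kappa$, equality holds in (4.7) at some point $s_*$. By Assumption 2.1, $\phi_p(s_*)\neq0$ for some $p\le M$.

For $\tau<\kappa$, (4.7) is strict. By Lemma 3.1(ii), $G_M$ is therefore holomorphic on $\prod_{p\le M}\{h_p<\kappa\}$. Then (3.3), in $M$ variables, gives
$$|g_\nu|\le C_\varepsilon e^{-(\kappa-\varepsilon)n_\nu}\qquad\text{for every }\varepsilon>0. \tag{4.8}$$
In particular, $\sum g_\nu e_\nu$ converges to $G_M$ locally uniformly on that domain.

We claim that for every $\delta>0$ and all large $n$, some $\nu$ satisfies
$$n_\nu\ge n\qquad\text{and}\qquad|g_\nu|>e^{-(\kappa+2\delta)n}.$$
By (4.5), this proves (iii) on letting $\delta\to0$ and $M\to P$.

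Suppose that the claim fails for arbitrarily large $n$, and put $B=(\kappa+2\delta)/(\kappa+\delta)>1$. For these $n$,
$$|g_\nu|\le e^{-(\kappa+\delta)n_\nu}\qquad\text{whenever }n\le n_\nu\le Bn. \tag{4.9}$$
Fix $A\in(1,B)$. Choose $\zeta\in(0,1)$ so small that
$$\beta=\min\Big\{A\log(1+\zeta)-\zeta,\ \ \zeta+\frac AB\log(1-\zeta)\Big\}>0 .$$

Choose signs $\epsilon_p$ with $\epsilon_p\phi_p(s_*)=-|\phi_p(s_*)|$, and consider the complex line
$$z_p(t)=\epsilon_p\big(R_p(\kappa)+tR_p'(\kappa)\big),\qquad p\le M.$$
By (3.2) and the identity $h_p(R_p(\tau))=\tau$,
$$h_p(z_p(t))=\kappa+\operatorname{Re}t+O(|t|^2). \tag{4.10}$$
For real $t$ we also have $A_M(z(t),s_*)=-t\sum_{p\le M}R_p'(\kappa)|\phi_p(s_*)|$.

Let $\eta>0$ be small, so that $z(-\eta)\in E_M$. Let $\gamma_m$ be the Taylor coefficients of $G_M(z(t))$ at $t=-\eta$. Lemma 4.4 gives
$$\lim_{m\text{ even}}(\eta^m\gamma_m)^{1/m}\ge1. \tag{4.11}$$

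We now bound $\gamma_m$ from above, term by term. Apply Cauchy's estimate to $e_\nu(z(t))$ on the circle $|t+\eta|=\rho_\nu\eta$, where $\rho_\nu\in\{1-\zeta,1,1+\zeta\}$. Using (4.6) and (4.8) with $\varepsilon=\eta^2$, together with (4.9) and (4.10), we get
$$\eta^m|\gamma_m|\le C_\eta\sum_\nu e^{-\eta^2n_\nu}e^{\Phi_\nu},$$
$$\Phi_\nu=n_\nu\big(\eta(\rho_\nu-1)+C_1\eta^2\big)-m\log\rho_\nu-\delta n_\nu\mathbf 1_{\{n\le n_\nu\le Bn\}}.$$
Here $C_1$ does not depend on $\eta$. Fix $\eta$ with $C_1\eta\le\beta/2$ and $C_1\eta^2\le\delta/2$. Let $m$ be an even integer with $|m-A\eta n|\le1$. There are three cases:

- If $n_\nu<n$, take $\rho_\nu=1+\zeta$. Then $\Phi_\nu\le-\beta\eta n/2+O(1)$.
- If $n\le n_\nu\le Bn$, take $\rho_\nu=1$. Then $\Phi_\nu\le-\delta n/2$.
- If $n_\nu>Bn$, take $\rho_\nu=1-\zeta$. Since $m\le A\eta n_\nu/B+1$, we get $\Phi_\nu\le-\beta\eta n_\nu/2+O(1)$.

Hence $\eta^m\gamma_m$ is exponentially small in $m$ along a sequence of even integers. This contradicts (4.11). ∎

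**Example 4.5 (The hypotheses cannot be dropped).** Let $\Omega=(-1,1)$, $P=1$ and $\phi_0=1$. Let $\phi_1$ be even and supported in $(-\frac12,\frac12)$, and let $f\ge0$ be even and zero on that interval. The flux then vanishes on $(-\frac12,\frac12)$, so $F_*$ is constant and lies in every Szegö space. Thus $f>0$ cannot be weakened to $f\ge0$, $f\ne0$.

Next, let $P=2$, $c_1=c_2=c$, $\phi_0=1$ and $\phi_1=\phi_2=-1/(2R_c(\tau_0))$, where $\bar\tau<\tau_0<2$. Then $\tau_*=\tau_0$. By Lemma 3.1(ii), there is $z$ with $h_c(z)<\tau_*$ and $\operatorname{Re}z=R_c(\tau_*)$. The operator $F_*$ has a pole at $(z,\bar z)$, so (4.6) shows that $F_*\notin[\mathcal H]^\tau$ for $h_c(z)<\tau<\tau_*$. The formula for the exponent can therefore fail beyond $\bar\tau$.

## 5 Overview of the main results

We now state the consequences for learning. Terms $o(1)$ in exponents tend to zero in probability as $N\to\infty$.

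**Theorem 5.1 (Exact learning rates).** *Suppose that $0<\tau_*<\bar\tau$.*

(i) *Let $P<\infty$, $q>2P$ and $\lambda=\exp(-N^{1/q})$. Then*
$$\|F_*-\hat F_\lambda\|=\exp\Big(-\big(\tfrac{\tau_*}2+o(1)\big)N^{1/q}\Big).$$

(ii) *Let $P=\infty$ and $c_p\asymp p^{-2\alpha}$ with $\alpha>\frac12$. For every deterministic sequence $0\le\lambda=\lambda_N\to0$,*
$$\|F_*-\hat F_\lambda\|=(\lambda+N^{-2\alpha})^{\tau_*/2+o(1)}.$$
*Moreover,*
$$\min_{F\in\mathcal S_N}\|F_*-F\|=N^{-\alpha\tau_*+o(1)}.$$

The last statement covers every data-driven choice of $\lambda$ and every spectral filter: none has a better exponent than interpolation. This exponent is not a function of the decay rates alone. For example, if $\phi_1\ne0$, it tends to zero as the single parameter $c_1$ tends to zero. For finite $P$, we do not determine the rate when $\lambda$ is smaller than in (i).

The second theorem optimizes over the kernel. It needs no condition on $\tau_*$.

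**Theorem 5.2 (The cost of a fixed kernel).** *Let $P=\infty$ and $\|\phi_p\|_{L^1}\asymp\|\phi_p\|_{L^\infty}\asymp p^{-\theta}$ with $\theta>1$.*

(i) *For every fixed sequence $c_p\asymp p^{-2\alpha}$ with $\alpha>\frac12$, and every $r>\theta-1$,*
$$\liminf_{N\to\infty}\ \mathbb P\Big(\min_{F\in\mathcal S_N}\|F_*-F\|\le N^{-r}\Big)=0 .$$

(ii) *For every $r<\theta-1$, some such sequence gives $\|F_*-\hat F_0\|\le N^{-r}$ with probability tending to one.*

(iii) *Let $\frac12<\alpha<\theta-\frac12$. Fix $\bar c<1$ with $\bar c^{-1/2}\sum_p|\phi_p|\le\phi_0-a_{\min}/2$. Choose integers $p_N=o(\log N)$ with $p_N/(\log N)^{1/\theta}\to\infty$. Then the parameters*
$$c_p=\bar c\,\min\{1,(p_N/p)^{2\alpha}\}$$
*give $\|F_*-\hat F_0\|\le N^{-\alpha+o(1)}$.*

The exponent $\theta-\frac12$ is the known one for sparse polynomial methods [6, 2]. What is new is that Szegö kernels approach it, while fixed power-law kernels stop half a power short.

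## 6 Error analysis

### 6.1 General error estimate

Let $\Sigma$ and $\hat\Sigma$ be the operators on $\mathcal H$ with quadratic forms $\|F\|^2$ and $\|F\|_N^2$. The following deterministic estimate bounds the error. It also bounds the coefficient vector, which is what the lower bounds need.

**Proposition 6.1.** *Let $0\le\lambda\le\lambda_+$ and $0<\lambda_-\le\lambda_+$. Suppose that*
$$\Sigma+\lambda_+\le3(\hat\Sigma+\lambda_+),\qquad\mathbf K+\lambda\ge\lambda_-. \tag{6.1}$$
*Let $F_*=F_1+F_2$ with $F_1\in\mathcal H$, and let $u$ be the coefficient vector of $\hat F_\lambda$. Then, with an absolute constant $C$,*
$$\|F_*-\hat F_\lambda\|+\lambda_+\|u\|_N\le C\frac{\lambda_+}{\lambda_-}\Big(\lambda_+\|(\Sigma+\lambda_+)^{-1/2}F_1\|_{\mathcal H}+\|F_2\|+\|F_2\|_N\Big).$$

*Proof.* By linearity we may treat $F_1$ and $F_2$ separately. Write $\hat F_j$ and $u^j$ for their estimators and coefficient vectors.

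The spectral theorem for $\mathbf K$ gives
$$\|u^2\|_N\le\|F_2\|_N/\lambda_-,\qquad\|\hat F_2\|_N\le\|F_2\|_N,\qquad\|\hat F_2\|_{\mathcal H}^2\le\|F_2\|_N^2/\lambda_- .$$
By (6.1), $\|\hat F_2\|^2\le6(\lambda_+/\lambda_-)\|F_2\|_N^2$.

Next, $F_1-\hat F_1=Q(\hat\Sigma)F_1$, where $Q(t)=\lambda/(t+\lambda)$ for $t>0$ and $Q(0)=1$. We have
$$0\le Q(\hat\Sigma)\le\lambda_+(\hat\Sigma+\lambda_+)^{-1}\le3\lambda_+(\Sigma+\lambda_+)^{-1}.$$
So $(\Sigma+\lambda_+)^{1/2}Q(\hat\Sigma)(\Sigma+\lambda_+)^{1/2}$ has norm at most $3\lambda_+$, and
$$\|F_1-\hat F_1\|\le3\lambda_+\|(\Sigma+\lambda_+)^{-1/2}F_1\|_{\mathcal H}.$$

Finally, let $S$ be the sampling operator, so that $\mathbf K=SS^*$, $\hat\Sigma=S^*S$ and $u^1=(\mathbf K+\lambda)^{-1}SF_1$. Each eigenvalue $t$ of $\mathbf K$ satisfies
$$t+\lambda\ge\max\{t,\lambda_-\}\ge\frac{\lambda_-}{2\lambda_+}(t+\lambda_+).$$
Hence $\|u^1\|_N\le2(\lambda_+/\lambda_-)\|(\hat\Sigma+\lambda_+)^{-1/2}F_1\|_{\mathcal H}$. One more use of (6.1) completes the proof. ∎

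### 6.2 Sampling estimates

The maximal effective dimension is
$$\mathcal N_\infty(\lambda)=\sup_x\sum_\nu\frac{\sigma_\nu}{\sigma_\nu+\lambda}e_\nu(x)^2.$$
We quote two facts from [3, Lemma A.2 and Proposition 6.6]. The first is specialized to $\lambda\le1\le\|\Sigma\|$.

**Lemma 6.2.** *Let $0<\lambda\le1$ and $0<\eta<1$. If $\mathcal N_\infty(\lambda)\log(8\mathcal N_\infty(\lambda)/\eta)\le N/8$, then $\Sigma+\lambda\le3(\hat\Sigma+\lambda)$ with probability at least $1-\eta$. If $P<\infty$, then $\mathcal N_\infty(\lambda)\le C\log^{2P}(1/\lambda)$ for small $\lambda$.*

For $P=\infty$ we use the next lemma. Its constants are uniform, so it also applies when $c$ depends on $N$.

**Lemma 6.3.** *Let $P=\infty$ and $c_p\le\bar c<1$.*

(i) *For $0<t'<t\le1$ there is $C=C(\bar c,t,t')$ such that*
$$\mathcal N_\infty(\lambda)\le\lambda^{-t}\exp\Big(C\sum_pc_p^{t'}\Big).$$

(ii) *There are $\ell\in\mathbb N$ and $\kappa_0>0$, depending only on $\bar c$, with the following property. Put $J=\{p:N<p\le\ell N\}$ and $c_J=\min_{p\in J}c_p$. With probability at least $1-4e^{-\kappa_0N}$, we have $\mathbf K\ge\kappa_0c_J$, and every $F\in\mathcal S_N$ with coefficient vector $u$ satisfies*
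$$\kappa_0c_J\|u\|_N\le\Big(\sum_{p\in J}\|\langle F,x_p\rangle\|_{\mathcal Y}^2\Big)^{1/2}\le\|F\|. \tag{6.2}$$

*Proof.* (i) Use $\sigma/(\sigma+\lambda)\le(\sigma/\lambda)^t$ and factor the sum over $\nu$. By (3.1) and Lemma 3.2 with $\tau=0$, each factor satisfies $\sum_j\sigma_{p,j}^te_{p,j}(x_p)^2\le1+Cc_p^{t'}$.

(ii) We use the following case of [17, Theorem 5.39]. Let an $n\times N$ matrix have independent centered entries of variance one, bounded by $B$. Then its smallest singular value is at least $\sqrt n-C_B\sqrt N-t$, with probability at least $1-2e^{-t^2/C_B}$. For $n=|J|$, $t=\sqrt N$ and large $\ell$, this lower bound exceeds $\sqrt N$.

The kernel $k(x,x')-\sum_{p\in J}c_px_px_p'$ is positive semidefinite. Applying the quoted result to the matrix $(\sqrt3X_{i,p})_{p\in J,\,i\le N}$ gives $\mathbf K\ge c_J/3$.

Next, we have
$$\langle k(\cdot,X),x_p\rangle=c_p\,\zeta_p(X_p)\,(L1)(X),\qquad\zeta_p=\frac{L_{c_p}x}{c_p\,L_{c_p}1}.$$
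The power series of the kernel shows that $L1\ge1$. It also shows that $\zeta_p$ is odd, with
$$(1-\bar c)|x|/3\le|\zeta_p(x)|\le(1-\bar c)^{-1}.$$
So the quoted result applies to the matrix $(\zeta_p(X_{i,p}))$ after its rows are normalized. We obtain
$$\sum_{p\in J}\Big\|\frac{c_p}N\sum_i\zeta_p(X_{i,p})(L1)(X_i)u_i\Big\|_{\mathcal Y}^2\ge\kappa_0^2c_J^2\|u\|_N^2 .$$
The second inequality in (6.2) is Bessel's inequality. ∎

### 6.3 Proof of Theorem 5.1

In case (i), put $\Lambda=\lambda_-=\lambda_+=\lambda$. In case (ii), put
$$\Lambda=\lambda+N^{-2\alpha},\qquad\lambda_+=\Lambda^{1-\varepsilon},$$
with $\varepsilon>0$ small, and let $\lambda_-$ be a small constant multiple of $\Lambda$. In that case we apply Lemma 6.3(i) with $\frac1{2\alpha}<t'<t<\frac1{2\alpha(1-\varepsilon)}$. In both cases, Lemmas 6.2 and 6.3 show that (6.1) holds with probability tending to one.

*Upper bound.* Let $F_1$ be the part of $F_*$ with $\sigma_\nu>\lambda_+$, and let $F_2=F_*-F_1$. For $0<\tau<\tau_*$,
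$$\lambda_+\|(\Sigma+\lambda_+)^{-1/2}F_1\|_{\mathcal H}+\|F_2\|\le2\lambda_+^{\tau/2}\|F_*\|_\tau .$$
The right side is finite by Theorem 4.1(ii). Also $\mathbb E\|F_2\|_N^2=\|F_2\|^2$. Apply Proposition 6.1 and Markov's inequality. Since $\varepsilon$ and $\tau_*-\tau$ are arbitrarily small,
$$\|F_*-\hat F_\lambda\|+\Lambda\|u\|_N\le\Lambda^{\tau_*/2+o(1)}. \tag{6.3}$$

*Lower bound.* Fix $\delta>0$. By Theorem 4.1(iii), there is a deterministic $\nu=\nu(N)$ with
$$\sigma_\nu\le\Lambda^{1+\delta},\qquad\|\langle F_*,e_\nu\rangle\|_{\mathcal Y}\ge\Lambda^{(1+\delta)\tau_*/2+o(1)}.$$
On the other hand, $\langle\hat F_\lambda,e_\nu\rangle=\sigma_\nu N^{-1}\sum_ie_\nu(X_i)u_i$ and $\mathbb E\|e_\nu\|_N^2=1$. By (6.3),
$$\|\langle\hat F_\lambda,e_\nu\rangle\|_{\mathcal Y}\le\sigma_\nu\|e_\nu\|_N\|u\|_N\le\Lambda^{\delta+\tau_*/2+o(1)}.$$
Since $\tau_*<2$, this is negligible compared with $\|\langle F_*,e_\nu\rangle\|_{\mathcal Y}$. Hence $\|F_*-\hat F_\lambda\|\ge\Lambda^{(1+\delta)\tau_*/2+o(1)}$ for every $\delta>0$.

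*Best approximation.* In case (ii), take $\lambda=0$ and let $F$ be the element of $\mathcal S_N$ closest to $F_*$. Then $\|F-\hat F_0\|\le2\|F_*-\hat F_0\|$. By (6.2) applied to $F-\hat F_0$, the bound (6.3) also holds for $F$ and its coefficient vector. The lower-bound argument therefore applies to $F$. ∎

### 6.4 Proof of Theorem 5.2

*Proof of (i).* We may assume that $r<\theta-\frac12$. Suppose that the probability is at least $\eta>0$ for all large $N$.

Setting $x_p=0$ changes $F_*$ by $O(\|\phi_p\|_{L^\infty})$. Hence $\|\langle F_*,x_p\rangle\|_{\mathcal Y}\le Cp^{-\theta}$, and
$$\sum_{p\in J}\|\langle F_*,x_p\rangle\|_{\mathcal Y}^2\le CN^{1-2\theta}\le CN^{-2r}.$$
By (6.2), with probability at least $\eta/2$ there is $F\in\mathcal S_N$ with
$$\|F_*-F\|\le N^{-r},\qquad\|u\|_N\le CN^{2\alpha-r}.$$

Let $v\in L^2(\mathcal X,\mathcal Y)$ be deterministic. Then $|(F,v)_{L^2}|\le\|u\|_N\|Lv\|_N$. Moreover, $\|Lv\|_N\le2\eta^{-1/2}\|Lv\|$ with probability at least $1-\eta/4$. The two events intersect, so for all $v$ and all large $N$,
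$$|(F_*,v)_{L^2}|\le CN^{-r}\big(\|v\|+N^{2\alpha}\|Lv\|\big).$$

Taking $v=F_*\ne0$ shows that $r\le2\alpha$. Taking for $v$ the part of $F_*$ with $\sigma_\nu\le N^{-2\alpha}$ shows that this part has norm $O(N^{-r})$. By dyadic summation, $F_*\in[\mathcal H]^\tau$ for every $\tau<r/\alpha$.

Choose $\tau$ with $\theta-1<\alpha\tau<r$, so that $\tau<2$. Theorem 4.1(i) gives (4.1). Integrating (4.1) over $\Omega$ and using Lemma 3.1(iii), we get $\sum_pp^{\alpha\tau-\theta}<\infty$. This is false.

*Proof of (ii).* Take $\alpha>\max\{\frac12,\theta-1\}$ and $\tau>0$ with $r<\alpha\tau<\theta-1$. Put $c_p=\bar c$ for $p\le p_0$, with $\bar c$ as in (iii), and $c_p=p^{-2\alpha}$ for $p>p_0$. For large $p_0$, Lemma 3.1(iii) gives
$$\sum_pR_p(\tau)|\phi_p|\le\phi_0-\frac{a_{\min}}2+C\sum_{p>p_0}p^{\alpha\tau-\theta}\le\phi_0 .$$
Thus $\tau\le\tau_*$. Integrating (4.1) as above gives $\tau_*\le(\theta-1)/\alpha<1$. Now apply Theorem 5.1(ii).

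*Proof of (iii).* Write $x=(z,x')$, where $z$ collects the first $p_N$ variables. If $|z_p|\le\bar c^{-1/2}$ for all $p\le p_N$, then $\operatorname{Re}a((z,0),\cdot)\ge a_{\min}/2$.

Put $b_p=2\|\phi_p\|_{L^\infty}/a_{\min}$. For large $N$ we have $\sum_{p>p_N}b_p\le1/e$. The Neumann series in $x'$, as in [3, Proposition 4.2], gives
$$F_*(z,x')=\sum_\nu y_\nu(z)x'^\nu,\qquad\|y_\nu(z)\|_{\mathcal Y}\le C\frac{|\nu|!}{\nu!}b^\nu .$$
Let $m=\lceil\alpha\log N\rceil$, let $F_1$ be the part with $|\nu|\le m$, and let $F_2=F_*-F_1$. By the multinomial theorem, $\sup_{\mathcal X}\|F_2\|_{\mathcal Y}\le CN^{-\alpha}$.

The RKHS norm in $z$ is the $L^2$ norm on the torus $|z_p|=\bar c^{-1/2}$. Also $|\nu|!\le m^{|\nu|}$ for $|\nu|\le m$. Therefore
$$\|F_1\|_{\mathcal H}^2\le C\prod_{p>p_N}\sum_{l\ge0}\Big(\frac{m^2b_p^2}{c_p}\Big)^l,\qquad\frac{m^2b_p^2}{c_p}\le C\frac{m^2}{p_N^{2\theta}}\Big(\frac{p_N}p\Big)^{2(\theta-\alpha)}.$$
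Here $m/p_N^\theta\to0$ and $2(\theta-\alpha)>1$. So $\|F_1\|_{\mathcal H}\le Ce^{Cp_N}=N^{o(1)}$.

For $t'>1/(2\alpha)$ we have $\sum_pc_p^{t'}\le Cp_N=o(\log N)$. Lemmas 6.2 and 6.3 therefore give (6.1) with $\lambda=0$, $\lambda_+=N^{-2\alpha+\varepsilon}$ and $\lambda_-\asymp N^{-2\alpha}$, with probability tending to one. Proposition 6.1 yields
$$\|F_*-\hat F_0\|\le CN^{\varepsilon}\big(\lambda_+^{1/2}\|F_1\|_{\mathcal H}+N^{-\alpha}\big)\le N^{-\alpha+2\varepsilon}$$
for large $N$. Since $\varepsilon>0$ is arbitrary, the proof is complete. ∎

## 7 The benchmark problem

We report no new simulations, but the results can be evaluated on the test problem of [3, Section 7.2]:
$$\Omega=(0,1)^2,\qquad f=10,\qquad\phi_0=1.89,\qquad\phi_p(s)=p^{-9/5}\sin(\pi ps_1).$$

**Ten parameters.** For the family $c_p=0.999^2c_{\rm scale}\,p^{-2/5}$, cross-validation in [3] chooses $c_{\rm scale}\in\{0.3,0.5\}$. At $s_1=2/5$,
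$$\sum_{p=1}^{10}p^{-8/5}|\sin(2\pi p/5)|>1.479>1.89\sqrt{0.6}.$$
By Corollary 4.2, $F_*\notin\mathcal H$ whenever $c_{\rm scale}\le0.6$.

The same holds for the profiles $c_p=c_{\rm scale}\,p^{-2\alpha}$ with $\alpha\in\{1,1.8\}$, chosen in [3, Appendix D]. To see this, take $s_1=\frac12$ and use $\sum_{p\le9,\ p\text{ odd}}p^{-4/5}>2.07$. All these selected kernels are therefore misspecified. They have $0<\tau_*<1$ and fall under Theorems 4.1 and 5.1(i).

**Infinitely many parameters.** Since $\sum_{p\ge1}p^{-9/5}<1.883$, Assumption 2.1 also holds for $P=\infty$. Theorem 5.2 then applies with $\theta=9/5$. The best exponent among fixed power-law Szegö kernels is $4/5$, for $\mathcal Y=L^2(\Omega)$ as well as for $\mathcal Y=H_0^1(\Omega)$. The kernels of Theorem 5.2(iii) reach every exponent below $13/10$.

## Appendix A. One-dimensional estimates

**Proof of Lemma 3.1.** The function $\operatorname{sn}(\cdot,c)$ maps the strip $0<\operatorname{Im}w<K'$, modulo its real period, conformally onto $\{0<h_c<2\}$. It maps the real line onto $[-1,1]$. Hence $h_c(\operatorname{sn}w)=2\operatorname{Im}w/K'$, and the level sets are Jordan curves around $[-1,1]$.

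Put $v=\tau K'/2$, $\mathsf s=\operatorname{sn}(v,c')$ and $\mathsf d=\operatorname{dn}(v,c')$, so that $\mathsf d^2=1-\mathsf s^2+c^2\mathsf s^2$. The addition formula [1, §16.21] gives
$$\operatorname{Re}\operatorname{sn}(u+iv,c)=\frac{\xi\,\mathsf d}{1-\mathsf s^2+c^2\mathsf s^2\xi^2},\qquad\xi=\operatorname{sn}(u,c)\in[-1,1].$$
The imaginary part vanishes only at $\xi=\pm1$, where the value is $\pm1/\mathsf d$. This proves (i).

The real part is maximal at $\xi=1$ exactly when $c^2\mathsf s^2\le1-\mathsf s^2$. This is equivalent to $\mathsf d^2\ge2c^2/(1+c^2)$, which proves (ii).

Let $r=c^{-1/2}$. By (3.2), $h_c=1$ on $|z|=r$, so $R_c(1)=r$. The maximum principle on $\{|z|<r\}\setminus[-1,1]$ gives
$$\log^+|z|\le h_c(z)\log r\le\log|z+\sqrt{z^2-1}|,$$
where the branch of modulus at least one is taken. The right side is at most $\log(3|z|)$ for $|z|\ge1$. For $|z|\ge r$, the left inequality and (3.2) give $h_c(z)\log r\le\log|z|$.

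This proves the bound on $h_c$, and hence $R_c(\tau)\ge r^\tau/3$. The upper bound follows from the identity $R_c(\tau)R_c(2-\tau)=r^2$, which is a consequence of (3.2). ∎

**Proof of Lemma 3.2.** The RKHS norm of $e_j$ is $\sigma_j^{-1/2}$. So the part of its Taylor series of degree at least $m$ is bounded on $[-1,1]$ by $\sigma_j^{-1/2}\bar c^{m/2}(1-\bar c)^{-1/2}$. This is at most $1$ for some $m\le C(1+|\log\sigma_j|)$. The remaining polynomial has $L^2$ norm at most $2$, so its Legendre expansion bounds it by $2m$. Thus
$$|e_j|\le C(1+|\log\sigma_j|)\quad\text{on }[-1,1].$$

Let $\tau<\tau'<2$. The maximum principle gives $h_c(w/c)\ge h_{\bar c}(w/\bar c)$. Hence $cD_c(\tau')\subset\bar cD_{\bar c}(\tau')$. The latter set is compact and contains no real number of modulus at least $1$. So $|1-czx|$ is bounded below for $z\in D_c(\tau')$ and $|x|\le1$, uniformly in $c\le\bar c$. The eigenvalue equation then gives $|e_j|\le C/\sigma_j$ on $D_c(\tau')$.

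By the two-constants theorem on $\{0<h_c<\tau'\}$,
$$|e_j(z)|\le C(1+|\log\sigma_j|)\,\sigma_j^{-h_c(z)/\tau'}.$$
Take $\tau'$ close to $2$ and use $\sigma_j\le(1-\bar c)^{-1}$. ∎

**Proof of Lemma 3.3.** Let $\Gamma\subset D_c(\tau_1)$ be a contour around $[-1,1]$. Cauchy's formula and the eigenvalue equation give
$$\langle g,e_j\rangle=\frac{\sigma_j}{2\pi i}\oint_\Gamma g(z)\,e_j\Big(\frac1{cz}\Big)\frac{dz}z. \tag{A.1}$$
Take $\Gamma=\{h_c=\tau_1\}$, and let $\omega_c$ be normalized arc length. By (3.2) and Lemma 3.2,
$$|\langle g,e_j\rangle|\le C\sigma_j^{\tau_1/2-\varepsilon}\|g\|_{L^2(\omega_c)}.$$
Summing with (3.1) proves the first assertion.

Now let $\tau<3/2$ and let $c$ be small. Put $\varrho=c^{-\tau_1/2}/3\ge3$, and fix $\tau_2\in(\tau,\tau_1)$. By Lemma 3.1, the disc $|z|\le\varrho$ lies in $D_c(\tau_1)$. The same lemma gives $h_c(1/(cz))\le2-\tau_2$ on the circle $\Gamma=\{|z|=\varrho\}$. Using (A.1) on this circle, with its normalized measure, we get
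$$\sum_{j\ge1}\sigma_j^{-\tau}|\langle g,e_j\rangle|^2\le\delta_c\|g\|_{L^2(\Gamma)}^2,\qquad\delta_c=C\sum_{j\ge1}\sigma_j^{(\tau_2-\tau)/2}. \tag{A.2}$$
By (3.1), $\delta_c\to0$ as $c\to0$.

For the constant function, $\langle1,e_j\rangle=\sigma_je_j(0)$, which vanishes when $e_j$ is odd. Truncating the even part of the kernel shows that the $l$th even eigenvalue after $\sigma_0$ is at most $c^{2l}/(1-c^2)$. By Lemma 3.2,
$$\eta_c:=\sum_{j\ge1}\sigma_j^{-\tau}\langle1,e_j\rangle^2\le C\sum_{l\ge1}c^{2l(2-\tau-2\varepsilon)}=O(c).$$

Let $\omega_c$ be the average of the Poisson measures of the disc at the points $x\in[-1,1]$, with weight proportional to $e_0(x)$. Its density on $\Gamma$ is at least $(\varrho-1)/(\varrho+1)\ge\frac12$. Moreover,
$$g_0:=\int g\,d\omega_c=\frac{\langle g,e_0\rangle}{\langle1,e_0\rangle}.$$
Apply (A.2) to $g-g_0$, and use $\sigma_0\ge1$ and $\langle1,e_0\rangle\le1$. This gives
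$$\|g\|_\tau^2\le(1+2\eta_c)|g_0|^2+4\delta_c\int|g-g_0|^2\,d\omega_c .$$
Once $4\delta_c\le1$, the right side is at most $(1+2\eta_c)\int|g|^2\,d\omega_c$. ∎
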